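# On the local convergence of the semismooth\* Newton method: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gfrerer and Outrata showed that their semismooth\* Newton method for the generalized equation $0\in f(x)+\nabla g(x)^TN_D(g(x))$, with $D$ a convex polyhedron, converges locally superlinearly under non-degeneracy and a second-order condition. We prove this theorem, with unchanged assumptions, using only linear algebra, Taylor's formula and basic facts about polyhedra. Near the solution, the error of the new iterate solves one of finitely many regular linear systems whose right-hand side is a Taylor remainder. This also gives quadratic convergence for smoother data. The convergence theorems for the underlying conceptual method are obtained by one compactness argument.

**Key words.** Generalized equation, semismooth\* Newton method, polyhedral constraints, active set, superlinear convergence.

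**AMS Subject classification.** 65K10, 65K15, 90C33.

## 1 Introduction

Newton methods for generalized equations (GEs) go back to Josephy [12], who linearized the single-valued part and kept the multi-valued one. For nonsmooth equations, Kojima and Shindo [13] treated the piecewise smooth case, and the work of Kummer [14] and of Qi and Sun [16] led to the semismooth Newton methods. In [7], Gfrerer and Outrata introduced the semismooth\* Newton method, in which the multi-valued part is linearized as well. They first analyze a conceptual scheme, assuming that suitable graph points and uniformly regular matrices are available [7, Theorems 4.4 and 4.9]. Their development culminates in [7, Theorem 5.12], which states the local superlinear convergence of an implementable algorithm for the GE

$$0\in f(x)+\nabla g(x)^TN_D(g(x)).\tag{1.1}$$

Each iteration solves one strictly convex quadratic program and one linear system. Neither strict complementarity nor metric regularity of the GE is required.

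The proof in [7] reformulates (1.1) in a larger space, constructs a modified coderivative and verifies semismoothness\* with respect to it. It also uses the stability theory of [5, 6] and results on polyhedral normal cone mappings from [2, 3]. Chen, Sun and Zhang [1] later found a second route by identifying the algorithm with a G-semismooth Newton method for an implicitly defined equation. They take over [7, Lemma 2.4 and Proposition 5.7], and in addition establish the Lipschitz continuity of that equation and describe the B-subdifferential of polyhedral projections. The subspace containing derivatives of [8] streamline the general theory. Their implementation in [9] concerns $0\in f(x)+\partial q(x)$ with $q$ convex and uses a proximal approximation step.

Our aim is a direct proof of [7, Theorem 5.12] which needs no generalized derivatives and no stability theory. Its guiding ideas are classical. From [13] we take the principle that Newton's method may switch freely among finitely many regular smooth systems with a common zero; see also [11]. Superlinear convergence in the primal variable without strict complementarity was obtained for nonlinear programs by Facchinei and Lucidi [4]. A convex quadratic program followed by a second-order step is familiar from SQP methods [10], and Lewis and Wylie [15] analyze active-set Newton methods for GEs with a single active manifold. What we add is the observation that the algorithm of [7] reduces exactly to such an active-set step, together with a short treatment of its quadratic program.

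Section 2 contains one lemma on polyhedra. Section 3 covers the conceptual method. There the original argument is already short, and we only condense it. The main result is proved in Section 4, which does not depend on Section 3.

We use the Euclidean norm for vectors, and the operator norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$ for matrices. The graph of a mapping $F$ is $\operatorname{gph}F$, and $[\lambda]$ is the span of a vector $\lambda$. A *basis matrix* of a subspace is a matrix whose columns form a basis of it. For the subspace $\{0\}$ the corresponding blocks and equations are absent, and a $0\times0$ matrix counts as nonsingular.

## 2 Preliminaries

Let $D=\{d\in\mathbb R^s\mid\langle a_i,d\rangle\le b_i,\ i=1,\dots,m\}$. For $d\in D$ put $I(d):=\{i\mid\langle a_i,d\rangle=b_i\}$. The tangent cone and the normal cone to $D$ at $d$ are

$$T_D(d)=\{w\mid\langle a_i,w\rangle\le0,\ i\in I(d)\},\qquad N_D(d)=\Big\{\sum_{i\in I(d)}\alpha_ia_i\ \Big|\ \alpha_i\ge0\Big\},$$

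and $N_D(d)=\emptyset$ for $d\notin D$. We abbreviate

$$E(d):=\operatorname{span}N_D(d)=\operatorname{span}\{a_i\mid i\in I(d)\}.$$

The *critical cone* at $(d,\lambda)\in\operatorname{gph}N_D$ is $\mathcal K_D(d,\lambda):=T_D(d)\cap[\lambda]^\perp$. Turning some of its defining inequalities into equations produces a *face* of it. Since strict inequalities persist under small perturbations, for every $\bar d\in D$ we have

$$I(d)\subseteq I(\bar d)\quad\text{and}\quad E(d)\subseteq E(\bar d)\qquad\text{for all }d\in D\text{ near }\bar d.\tag{2.1}$$

The following facts are known; for (ii) compare [7, Lemma 2.4].

**Lemma 2.1.** *Let $(\bar d,\bar\lambda)\in\operatorname{gph}N_D$. For all $(d,\lambda)\in\operatorname{gph}N_D$ sufficiently close to $(\bar d,\bar\lambda)$,*

(i) *$d-\bar d\in E(d)^\perp$ and $\lambda-\bar\lambda\in E(d)$;*

(ii) *$E(d)^\perp=\operatorname{span}\mathcal F$ for some face $\mathcal F$ of $\mathcal K_D(\bar d,\bar\lambda)$.*

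*Proof.* By (2.1), $\langle a_i,d-\bar d\rangle=0$ for $i\in I(d)$. The mapping $N_D$ has finitely many values, all closed, so a small neighborhood of $\bar\lambda$ meets only those which contain $\bar\lambda$. Hence $\bar\lambda\in N_D(d)$, and (i) follows. Now let

$$\mathcal F:=\{w\in E(d)^\perp\mid\langle a_i,w\rangle\le0,\ i\in I(\bar d)\setminus I(d)\}.$$

Because $E(d)^\perp\subseteq[\bar\lambda]^\perp$, this is the face of $\mathcal K_D(\bar d,\bar\lambda)$ on which the inequalities with $i\in I(d)$ are equations. The vector $d-\bar d\in E(d)^\perp$ satisfies the remaining inequalities strictly. Thus $\mathcal F$ has nonempty interior relative to $E(d)^\perp$ and spans this space. $\square$

We call a method *locally superlinearly convergent* to a solution $\bar x$ if, from every starting point in some neighborhood of $\bar x$, it either stops at a solution after finitely many steps or generates a sequence converging Q-superlinearly to $\bar x$. For this it suffices that the step $x\mapsto x^+$ can be carried out at every non-solution $x$ near $\bar x$ and that, uniformly in the choices allowed in the step,

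$$\|x^+-\bar x\|=o(\|x-\bar x\|)\quad\text{as }x\to\bar x.\tag{2.2}$$

Indeed, on a small ball around $\bar x$ each step then at least halves the error. The iterates therefore stay in the ball and converge, and (2.2) gives the rate.

## 3 The conceptual method

Consider the inclusion $0\in F(x)$, where $F:\mathbb R^n\rightrightarrows\mathbb R^n$ has closed graph, and let $\bar z:=(\bar x,0)\in\operatorname{gph}F$. Suppose that a cone $\widehat C(z)\subseteq\mathbb R^{2n}$ is attached to every $z\in\operatorname{gph}F$, and set $\widehat C(z):=\emptyset$ elsewhere. Let $C(z)$ consist of all limits of sequences $z_k^*\in\widehat C(z_k)$ with $z_k\to z$. We impose the condition

$$t_k\downarrow0,\quad w_k\to w,\quad\widehat C(\bar z+t_kw_k)\ni z_k^*\to z^*\qquad\Longrightarrow\qquad\langle z^*,w\rangle=0.\tag{3.1}$$

If $\widehat C$ is the regular normal cone to $\operatorname{gph}F$, then $C$ is the limiting normal cone and (3.1) is the definition of *semismoothness\** of $F$ at $\bar z$ [7, Definition 3.1]. For general cones, [7, Definition 4.8] requires that, for each $\varepsilon>0$, one has $|\langle z^*,z-\bar z\rangle|\le\varepsilon\|z^*\|\|z-\bar z\|$ for all $z$ near $\bar z$ and all $z^*\in\widehat C(z)$. Dividing by $t_k$ shows that this implies (3.1).

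Fix $L,\kappa>0$. Let $\mathcal G(x)$ be the set of all $(\hat x,\hat y,A,B)$ such that $(\hat x,\hat y)\in\operatorname{gph}F$, $A$ and $B$ are $n\times n$ matrices, $A$ is nonsingular, the rows of $(A,\,-B)$ belong to $C(\hat x,\hat y)$, and

$$\|(\hat x,\hat y)-\bar z\|\le L\|x-\bar x\|,\qquad\|A^{-1}\|\,\|(A,\,B)\|_F\le\kappa.$$

The conceptual method stops if $0\in F(x)$. Otherwise it picks any element of $\mathcal G(x)$ and moves to $x^+:=\hat x-A^{-1}B\hat y$.

**Theorem 3.1** ([7, Theorems 4.4 and 4.9]). *If (3.1) holds and $\mathcal G(x)\ne\emptyset$ for all non-solutions $x$ near $\bar x$, then the conceptual method is locally superlinearly convergent to $\bar x$.*

*Proof.* If (2.2) fails, there are $\varepsilon>0$, points $x_k$ with $t_k:=\|x_k-\bar x\|\downarrow0$ and $(\hat x_k,\hat y_k,A_k,B_k)\in\mathcal G(x_k)$ such that $\|x_k^+-\bar x\|\ge\varepsilon t_k$. Multiplying $(A_k,B_k)$ by a positive number, we may assume $\|A_k^{-1}\|=1$. Then $P_k:=(A_k,\,-B_k)$ and $w_k:=((\hat x_k,\hat y_k)-\bar z)/t_k$ are bounded, so along a subsequence $P_k\to P$ and $w_k\to w$.

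By the definition of $C$, each row of $P_k$ lies within $1/k$ of an element of some cone $\widehat C(\bar z+t_kw_k')$ with $\|w_k'-w_k\|\le1/k$. Thus (3.1) gives $Pw=0$. But $x_k^+-\bar x=t_kA_k^{-1}P_kw_k$, whence $\varepsilon\le\|P_kw_k\|\to0$, a contradiction. $\square$

**Remark 3.2.** Let $\widehat C$ be the regular normal cone. As observed in [7, Theorem 4.7], the hypothesis on $\mathcal G$ holds if $F^{-1}$ has a single-valued localization $\sigma$ around $(0,\bar x)$ with Lipschitz constant $\ell$. Indeed, wherever $\sigma$ is differentiable, the rows of $(Id,\,-\nabla\sigma(y))$ are regular normals to $\operatorname{gph}F$ at $(\sigma(y),y)$. Such $y$ are dense by Rademacher's theorem, so in the limit every graph point near $\bar z$ carries a pair $(Id,B)$ with $\|B\|\le\ell$. A graph point nearest to $(x,0)$ then yields an element of $\mathcal G(x)$ with $L=2$ and $\kappa=\sqrt{n(1+\ell^2)}$.

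## 4 The implementable method

We turn to (1.1), where $f:\mathbb R^n\to\mathbb R^n$ is of class $C^1$, $g:\mathbb R^n\to\mathbb R^s$ is of class $C^2$ and $D$ is as in Section 2. Put

$$\mathcal L_\lambda(x):=f(x)+\nabla g(x)^T\lambda.$$

Let $\bar x$ be a solution, let $\bar d:=g(\bar x)$, and let $\bar\lambda\in N_D(\bar d)$ satisfy $\mathcal L_{\bar\lambda}(\bar x)=0$. The first hypothesis of [7] is non-degeneracy.

**Assumption 1.** $\nabla g(\bar x)^T$ is injective on $E(\bar d)$.

It makes $\bar\lambda$ unique. By continuity, it also provides $\gamma>0$ such that

$$\|\nabla g(x)^T\mu\|\ge\gamma\|\mu\|\qquad\text{for all }\mu\in E(\bar d)\text{ and all }x\text{ near }\bar x.\tag{4.1}$$

The *approximation step* at $x$ computes the solution $\hat u$ of

$$QP(x)\qquad\min_u\ \tfrac12\|u\|^2+\langle f(x),u\rangle\quad\text{subject to}\quad g(x)+\nabla g(x)u\in D,$$

together with a point $\hat d$ and a multiplier $\hat\lambda$ such that

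$$\hat d=g(x)+\nabla g(x)\hat u,\qquad\hat\lambda\in N_D(\hat d),\qquad\hat u+\mathcal L_{\hat\lambda}(x)=0.\tag{4.2}$$

We estimate $\hat u$ by comparing it with a feasible point that keeps all constraints in $I(\bar d)$ active.

**Proposition 4.1.** *Under Assumption 1, the approximation step can be carried out for all $x$ near $\bar x$, and $\|\hat d-\bar d\|+\|\hat\lambda-\bar\lambda\|=O(\|x-\bar x\|)$.*

*Proof.* Let $\bar W$ be a basis matrix of $E(\bar d)$ with orthonormal columns. By (4.1), $\bar W^T\nabla g(x)$ has a right inverse of norm at most $1/\gamma$. Hence there is $v=O(\|x-\bar x\|)$ such that $d':=g(x)+\nabla g(x)v$ satisfies $\bar W^T(d'-\bar d)=0$. At $d'$ the inequalities with $i\in I(\bar d)$ hold as equations, and the others hold strictly because $d'$ is close to $\bar d$. Thus $v$ belongs to the feasible set $\Gamma(x)$ of $QP(x)$, and $\bar\lambda\in N_D(d')$.

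It follows that $QP(x)$ has a unique solution $\hat u$, the projection of $-f(x)$ onto $\Gamma(x)$. A multiplier exists because the constraints are affine. Moreover, $\bar\lambda\in N_D(d')$ gives $\langle\nabla g(x)^T\bar\lambda,u-v\rangle\le0$ for all $u\in\Gamma(x)$, so $v$ is the projection of $v+\nabla g(x)^T\bar\lambda$ onto $\Gamma(x)$. Projections onto closed convex sets are nonexpansive, and therefore

$$\|\hat u-v\|\le\|v+\mathcal L_{\bar\lambda}(x)\|=O(\|x-\bar x\|).$$

Consequently $\hat u$ and $\hat d-\bar d$ are $O(\|x-\bar x\|)$. Now $\hat\lambda-\bar\lambda\in E(\bar d)$ by (2.1), and (4.1) and (4.2) yield

$$\gamma\|\hat\lambda-\bar\lambda\|\le\|\nabla g(x)^T(\hat\lambda-\bar\lambda)\|=\|\hat u+\mathcal L_{\bar\lambda}(x)\|=O(\|x-\bar x\|).\qquad\square$$

Given $x$ and $(d,\lambda)\in\operatorname{gph}N_D$, the *Newton step* takes basis matrices $W$ of $E(d)$ and $Z$ of $\ker(W^T\nabla g(x))$ and solves

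$$Z^T\big(\nabla\mathcal L_\lambda(x)\Delta+\mathcal L_\lambda(x)\big)=0,\qquad W^T\big(g(x)+\nabla g(x)\Delta-d\big)=0\tag{4.3}$$

for $\Delta\in\mathbb R^n$. The solution set does not depend on the bases, so we fix one $W$ for each of the finitely many subspaces $E(d)$. The second hypothesis of [7] reads as follows. (We restore the symbol $\nabla$, whose omission there is a misprint; cf. [1, Assumption 3.2].)

**Assumption 2.** For each face $\mathcal F$ of $\mathcal K_D(\bar d,\bar\lambda)$, the matrix $Z_{\mathcal F}^T\nabla\mathcal L_{\bar\lambda}(\bar x)Z_{\mathcal F}$ is nonsingular, where $Z_{\mathcal F}$ is a basis matrix of $\{u\mid\nabla g(\bar x)u\in\operatorname{span}\mathcal F\}$.

This condition, too, is independent of the choice of bases. We now bound the error after a Newton step by the remainders

$$r_1(x,\lambda):=\nabla\mathcal L_\lambda(x)(x-\bar x)-\mathcal L_{\bar\lambda}(x),\qquad r_2(x):=\nabla g(x)(x-\bar x)-g(x)+g(\bar x).$$

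**Proposition 4.2.** *Under Assumptions 1 and 2 there is $c>0$ such that, for all $(x,d,\lambda)$ near $(\bar x,\bar d,\bar\lambda)$ with $\lambda\in N_D(d)$, system (4.3) has a unique solution $\Delta$, and*

$$\|x+\Delta-\bar x\|\le c\,\big(\|r_1(x,\lambda)\|+\|r_2(x)\|\big).$$

*Proof.* By Lemma 2.1(i) we have $W^Td=W^Tg(\bar x)$, and the vector $\mathcal L_\lambda(x)-\mathcal L_{\bar\lambda}(x)=\nabla g(x)^T(\lambda-\bar\lambda)$ lies in $\operatorname{Range}(\nabla g(x)^TW)=\ker Z^T$. So (4.3) is unchanged if we replace $d$ by $g(\bar x)$ and the vector $\mathcal L_\lambda(x)$ by $\mathcal L_{\bar\lambda}(x)$. In terms of $e:=x+\Delta-\bar x$, it therefore holds if and only if, for some $\mu$,

$$M_W(x,\lambda)\begin{pmatrix}e\\ \mu\end{pmatrix}=\begin{pmatrix}r_1(x,\lambda)\\ W^Tr_2(x)\end{pmatrix},\qquad M_W(x,\lambda):=\begin{pmatrix}\nabla\mathcal L_\lambda(x)&\nabla g(x)^TW\\ W^T\nabla g(x)&0\end{pmatrix}.\tag{4.4}$$

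We claim that $M_W(\bar x,\bar\lambda)$ is nonsingular. Let $(h,\nu)$ be in its kernel, and let $\mathcal F$ be the face from Lemma 2.1(ii), so that $Z_{\mathcal F}$ is a basis matrix of $\ker(W^T\nabla g(\bar x))$. The second block row gives $h=Z_{\mathcal F}p$ for some $p$. Multiplying the first block row by $Z_{\mathcal F}^T$ gives $Z_{\mathcal F}^T\nabla\mathcal L_{\bar\lambda}(\bar x)Z_{\mathcal F}p=0$, so $h=0$ by Assumption 2. Then $\nabla g(\bar x)^TW\nu=0$ with $W\nu\in E(d)\subseteq E(\bar d)$, so $\nu=0$ by Assumption 1.

Only finitely many $W$ occur, and each $M_W$ is continuous. Hence, on one neighborhood of $(\bar x,\bar\lambda)$, all these matrices are invertible with uniformly bounded inverses. Both assertions now follow from (4.4). $\square$

Together, the two steps form [7, Algorithm 5].

**Algorithm 1** (Semismooth\* Newton method for (1.1)). Given $x^{(0)}$, repeat for $k=0,1,\dots$:

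1. Terminate if $x^{(k)}$ solves (1.1).
2. Obtain $(\hat d,\hat\lambda)$ from $QP(x^{(k)})$ and (4.2).
3. Solve (4.3) with $(x,d,\lambda)=(x^{(k)},\hat d,\hat\lambda)$ and put $x^{(k+1)}:=x^{(k)}+\Delta$.

The first assertion of the next theorem is [7, Theorem 5.12].

**Theorem 4.3.** *Let $\bar x$ be a solution of (1.1) at which Assumptions 1 and 2 hold. Then Algorithm 1 is well defined near $\bar x$ and locally superlinearly convergent to $\bar x$. If $\nabla f$ and $\nabla^2g$ are Lipschitz near $\bar x$, the convergence is Q-quadratic.*

*Proof.* By Proposition 4.1, $(\hat d,\hat\lambda)\to(\bar d,\bar\lambda)$ as $x\to\bar x$, so Proposition 4.2 applies for all $x$ near $\bar x$. Since $g$ is $C^2$, we have $r_2(x)=O(\|x-\bar x\|^2)$. Since $\mathcal L_{\bar\lambda}(\bar x)=0$,

$$r_1(x,\hat\lambda)=\int_0^1\Big[\nabla\mathcal L_{\hat\lambda}(x)-\nabla\mathcal L_{\bar\lambda}\big(\bar x+t(x-\bar x)\big)\Big](x-\bar x)\,dt.$$

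As $x\to\bar x$, the bracket tends to zero uniformly in $t$, which proves (2.2). Under the Lipschitz hypothesis the bracket is $O(\|x-\bar x\|+\|\hat\lambda-\bar\lambda\|)=O(\|x-\bar x\|)$, and so $\|x^+-\bar x\|=O(\|x-\bar x\|^2)$. $\square$

Let us compare this with the proof in [7].

- The reformulation of (1.1), the modified coderivative and the verification of semismoothness\* [7, Theorem 5.5] are not needed, and neither is the conceptual convergence theorem. The two inclusions in Lemma 2.1(i) do their work.
- The comparison point $v$ in Proposition 4.1 replaces the theorems on Robinson stability [5] and isolated calmness [6] behind [7, Proposition 5.7].
- The matrix in (4.4) does not contain $Z$. This removes the explicit block inverse and the continuous selection of null-space bases in [7, Lemma 5.9 and Proposition 5.11].
- The face in Lemma 2.1(ii) is written down directly, without the description of neighboring critical cones in [3, Lemma 4H.2].

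The proof never asserts that $I(\hat d)=I(\bar d)$. The example from [7, Section 5] shows that this can fail arbitrarily close to the solution.

**Example 4.4.** Let $f(x)=-x-x^2$, $g(x)=x$, $D=\mathbb R_-$ and $\bar x=\bar\lambda=0$. Both assumptions hold, and $\hat d=\min\{2x+x^2,0\}$, $r_1=-x^2$, $r_2=0$. For small $x<0$ we have $E(\hat d)=\{0\}$, and (4.4) reads $-(1+2x)e=-x^2$. Thus $x^+=x^2/(1+2x)$. For $x>0$ we have $E(\hat d)=\mathbb R$, and the second row of (4.4) gives $x^+=0$. These are the iterates computed in [7]. $\triangle$

## 5 Conclusion

Near a non-degenerate solution, each step of the implementable semismooth\* Newton method is a Lagrange–Newton step for one of finitely many equality constrained problems, all solved by $(\bar x,\bar\lambda)$. Assumption 2 makes each of them regular, and the convergence theorem follows from Taylor's formula.

Proposition 4.2 has two further consequences. First, superlinear convergence persists if $QP(x)$ is replaced by any procedure that returns $(d,\lambda)\in\operatorname{gph}N_D$ tending to $(\bar d,\bar\lambda)$ as $x\to\bar x$, however slowly. Second, for affine $f$ and $g$ both remainders vanish, so a single step from a nearby point reaches $\bar x$; see [17] for related results on boxes. The argument of Section 4 depends on the polyhedrality of $D$ and does not replace the theory of [7, 8] for more general multifunctions.
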